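# On the cost of repairing the set-semidefinite representation: one asymptotic ray can be too many

Claude

*Autonomous unpublished manuscript*

Dickinson, Eichfelder and Povh showed that asymptotic directions of a closed set $\mathcal K$ can break the set-semidefinite representation of a quadratic program over $\mathcal K$, and they restored it under further assumptions. In this paper we show that, without such assumptions, there need not be any exact semidefinite formulation of comparable size. For every odd $n\ge5$ we construct a set $\mathcal K\subseteq\mathbb R^n$, the union of a compact set and one half-line, whose cone $\mathcal C^*_{\{1\}\times\mathcal K}$ has a semidefinite lift of size $O(n^3)$. After one linear equation is imposed, every semidefinite formulation that is exact for all quadratic objectives has size $2^{\Omega(n^{1/13})}$. We also give sets in $\mathbb R^3$, encoded by Boolean circuits, whose compact part is convex. For these, one equation turns the exact comparison of the optimal value with a threshold from a polynomial-time problem into a coNP-complete one.

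## 1 The question

Let $\mathcal K\subseteq\mathbb R^n$ be nonempty and closed, and let $\mathcal B\subseteq\{1,\dots,n\}$, $Q\in\mathcal S^n$, $\mathbf c\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $\mathbf b\in\mathbb R^m$. Following Burer [6], Eichfelder and Povh [9] associated with

$$\inf\{\mathbf x^\top Q\mathbf x+2\mathbf c^\top\mathbf x\mid A\mathbf x=\mathbf b,\ \ x_j\in\{0,1\}\ (j\in\mathcal B),\ \ \mathbf x\in\mathcal K\}\tag{QP}$$

the conic problem

$$\begin{aligned}\inf\quad&\langle Q,X\rangle+2\mathbf c^\top\mathbf x\\ \text{s.t.}\quad&A\mathbf x=\mathbf b,\quad \operatorname{Diag}(AXA^\top)=\mathbf b\circ\mathbf b,\quad x_j=X_{jj}\ (j\in\mathcal B),\\ &\begin{pmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{pmatrix}\in\mathcal C^*_{\{1\}\times\mathcal K}.\end{aligned}\tag{QP$_C$}$$

Here $\mathcal C^*_{\mathcal L}:=\operatorname{conv}\{\mathbf y\mathbf y^\top\mid\mathbf y\in\operatorname{cl}\operatorname{cone}\mathcal L\}$, where $\operatorname{cone}\mathcal L$ consists of the nonnegative multiples of points of $\mathcal L$. This is the dual of the cone of symmetric matrices $G$ whose form $G[\mathbf y]:=\mathbf y^\top G\mathbf y$ is nonnegative on $\mathcal L$. It satisfies $\mathcal C^*_{\mathcal L\cup\mathcal L'}=\mathcal C^*_{\mathcal L}+\mathcal C^*_{\mathcal L'}$.

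We use the notation of the erratum [8]. Thus $\operatorname{Feas}^+(\mathrm{QP}_C)$ is the set of feasible matrices of (QP$_C$), $\mathcal K_\infty$ is the asymptotic cone of $\mathcal K$, $L_\infty:=\{\mathbf d\in\mathcal K_\infty\mid A\mathbf d=\mathbf 0\}$, and

$$\operatorname{Feas}^+(\mathrm{QP}):=\operatorname{conv}\left\{\tbinom1{\mathbf x}\tbinom1{\mathbf x}^{\!\top}\,\middle|\,\mathbf x\in\operatorname{Feas}(\mathrm{QP})\right\},\qquad L_\infty^+:=\operatorname{conv}\left\{\tbinom0{\mathbf d}\tbinom0{\mathbf d}^{\!\top}\,\middle|\,\mathbf d\in L_\infty\right\}.$$

**Assumption 1** Every solution $\mathbf x\in\mathcal K$ of $A\mathbf x=\mathbf b$ satisfies $0\le x_j\le1$ for $j\in\mathcal B$.

**Assumption 2** If such a solution exists, then every $\mathbf d\in L_\infty$ satisfies $d_j=0$ for $j\in\mathcal B$.

**Lemma 1** [8, Lemma 7] *Under Assumptions 1 and 2, $\operatorname{Feas}^+(\mathrm{QP}_C)=\operatorname{Feas}^+(\mathrm{QP})+L_\infty^+$.*

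Under Assumption 1 the two optimal values agree if $\mathcal K$ is bounded, convex, or given by one quadratic inequality [8]. In general, the summand $L_\infty^+$ can make (QP$_C$) unbounded when (QP) is not [8, Example 2]. Kim, Kojima and Toh [12, Theorem 3.2] give a necessary and sufficient condition for equality.

These results concern one particular conic problem. They leave open whether the practical content of the original claim in [9] survives. Does a small description of $\mathcal C^*_{\{1\}\times\mathcal K}$ always yield *some* small exact formulation of (QP), if extra variables, extra constraints and several copies of the cone are allowed?

A *lift of size $q$* of a convex set represents it as an affine image of a set $\{\mathbf u\mid A_0+\sum_iu_iA_i\succeq0\}$ with $A_i\in\mathcal S^q$. We write $\operatorname{xc}(\cdot)$ for the least size of a lift, and we use the following standard facts.

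- Affine images and affine sections do not increase the size. Under sums and products the sizes add.
- Passing from a compact convex set to the cone over it adds at most one, by homogenization.
- Passing to the polar adds at most one: reduce to a strictly feasible lift and apply semidefinite duality. Hence taking the closure adds at most two.

If $L_\infty$ is large, then a negative answer follows quickly from known results.

**Example 2** Let $\Delta\subseteq\mathbb R^4$ be a four-dimensional simplex, let $\mathcal K=(\Delta\times\{0\})\cup(\mathbb R^4\times\{1\})$ and $\mathcal B=\emptyset$, and impose $x_5=0$. By taking Schur complements,

$$\mathcal C^*_{\{1\}\times\Delta}+(0\oplus\mathcal S^4_+)=\{Y\in\mathcal S^5_+\mid\text{the first column of }Y\text{ lies in }\operatorname{cone}(\{1\}\times\Delta)\}.$$

Cones of this kind also appear in [2]. The second piece of $\mathcal K$ contributes a linear image of $\mathcal S^5_+$ which contains $0\oplus\mathcal S^4_+\oplus0$. So $\mathcal C^*_{\{1\}\times\mathcal K}$ has a lift. However, $\operatorname{Feas}^+(\mathrm{QP})$ is isomorphic to a base of the completely positive cone of order five. It has no lift, because the copositive cone of order five has none [4].

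In this example $L_\infty$ is a whole hyperplane. The case $L_\infty=\{\mathbf 0\}$ is harmless by Lemma 1, and in the counterexample of [8] the set $L_\infty$ is a single ray. We study this borderline case, using problems of the form

$$\mathcal K=(\mathcal F\times\{0\})\cup\{(\lambda\mathbf d,1)\mid\lambda\ge0\},\qquad\mathcal B=\emptyset,\qquad\text{one equation }x_n=0,\tag{1}$$

where $\mathcal F\subseteq\mathbb R^{n-1}$ is compact and $\mathbf d\ne\mathbf 0$. Assumptions 1 and 2 hold, the feasible set is compact, and $\mathcal K_\infty=L_\infty$ is a ray. A repair would only have to remove one ray from $\operatorname{Feas}^+(\mathrm{QP}_C)$.

The closest earlier result that we know is due to Angulo, Ahmed, Dey and Kaibel [1, Theorem 9]. They showed that deleting one point from a finite set can make *linear* optimization over it hard and its linear extension complexity large. Here we need much more from the set before the deletion, since every nonconvex *quadratic* function must be easy to minimize over it. Section 2 provides such sets.

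## 2 Building a small lift

We place exponentially many points very near the moment curve $\boldsymbol\gamma(t):=(1,t,\dots,t^r)^\top$, with displacements that record the outputs of a circuit. A form that is nonnegative on the curve, and does not nearly vanish on all of it, can be negative at no more than $r$ of these points. We shall find short certificates for all valid forms of this kind. The ray will later serve to exclude the remaining forms.

Fix $r\ge2$ and a Boolean circuit with wires $w_1,\dots,w_s$. The first $\nu$ wires are the inputs, where $N:=2^\nu>r$. Each later wire $w_j$ is a Boolean function $\beta_j$ of two earlier wires. The symbol $\|\cdot\|$ denotes the sum of the absolute values of all coefficients of a polynomial or matrix. The letters $C,C_1,C_2$ denote numbers of the form $2^{(r+s)^c}$, where the absolute constant $c$ may change from line to line.

Let $\Omega$ be the set of the $N$ odd integers in $(-N,N)$. We fold a real number $u$ by setting

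$$u_\nu:=u,\qquad u_{i-1}:=|u_i|-2^{i-1}\quad(i=\nu,\dots,1).$$

Each step preserves the distance to the correspondingly folded copy of $\Omega$, and the last copy is $\{0\}$. Hence $|u_0|=\operatorname{dist}(u,\Omega)$. Such reflections are a known source of small formulations [3, 11], and were applied to the parabola in [5].

For $z\in\Omega$ we set the $i$-th input to $1$ if $z_i>0$ and to $0$ otherwise. This is a bijection $\Omega\to\{0,1\}^\nu$. The resulting value of wire $j$ is denoted by $w_j(z)$.

We now regard $t_1,\dots,t_\nu,w_1,\dots,w_s$ as indeterminates, with $t:=t_\nu$, $t_0:=0$ and $w_0:=1$. For a polynomial $h$ and $z\in\Omega$, we let $h(z)$ be the value at $t_i=z_i$, $w_j=w_j(z)$. Put

$$t_i^\pm:=\tfrac12(t_{i-1}+2^{i-1}\pm t_i),\qquad\psi:=t^2-\sum_{i=1}^\nu(2^it_{i-1}+4^{i-1}),$$

and write $[w\ne0]:=w$ and $[w\ne1]:=1-w$. Let $\mathcal G$ consist of the following $O(s)$ polynomials:

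1. $1$, $N^2-t^2$ and $\psi$;
2. $w_j$ and $1-w_j$, for $j=1,\dots,s$;
3. $t_i^+-w_i$ and $t_i^--(1-w_i)$, for $i=1,\dots,\nu$;
4. $[w_i\ne\alpha]+[w_{i'}\ne\alpha']-[w_j\ne\beta_j(\alpha,\alpha')]$, for each gate $w_j=\beta_j(w_i,w_{i'})$ and all $\alpha,\alpha'\in\{0,1\}$.

All of these are nonnegative at every $z\in\Omega$. In particular, $t_i^\pm(z)$ are the positive and negative parts of the odd integer $z_i$, and $\psi(z)=0$ because $z_i^2-z_{i-1}^2=2^iz_{i-1}+4^{i-1}$. We define

$$\begin{aligned}\mathcal M_d&:=\Big\{\sum_{\xi\in\mathcal G}\sigma_\xi\,\xi\ \Big|\ \sigma_\xi\in\mathbb R[t]\text{ is a sum of squares of degree}\le2d\Big\},\qquad\mathcal M:=\mathcal M_{3r+1},\\ \mathcal H&:=\Big\{\sum_{j=0}^sh_jw_j\ \Big|\ h_j\in\mathbb R[t],\ \deg h_j\le2r\Big\}.\end{aligned}$$

For $\varphi\in\mathbb C[t]$ we write $|\varphi|^2$ for the real polynomial $(\operatorname{Re}\varphi)^2+(\operatorname{Im}\varphi)^2$.

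**Lemma 3** *Let $z\in\Omega$.*

1. *If $z$ is a point of $\Omega$ nearest to $\rho\in\mathbb C$, then $|t-\rho|^2-|z-\rho|^2\in\mathcal M_0$ and $4|t-\rho|^2-(t-z)^2\in\mathcal M_1$.*
2. *We have $2^s(t-z)^2\pm v\in\mathcal M_0$ for $v=t-z$ and for each $v=w_j-w_j(z)$.*
3. *Both $(t-z)^4-(t-z)^2$ and $4N^2-(t-z)^2$ belong to $\mathcal M_1$.*

*Proof* For real $u$, let $u_i^\pm$ be the positive and negative parts of $u_i$. Since $|u_i|=u_{i-1}+2^{i-1}$,

$$4(u_i^+t_i^-+u_i^-t_i^+)=2(u_{i-1}t_{i-1}-u_it_i)+(u_i^2-u_{i-1}^2)+(2^it_{i-1}+4^{i-1}).$$

Summing over $i$ gives the polynomial identity

$$(t-u)^2-\operatorname{dist}(u,\Omega)^2=\psi+4\sum_{i=1}^\nu(u_i^+t_i^-+u_i^-t_i^+)\ \in\ \mathcal M_0.\tag{2}$$

1. The first claim is (2) with $u=\operatorname{Re}\rho$. The second follows from
$$4|t-\rho|^2-(t-z)^2=2\big(|t-\rho|^2-|z-\rho|^2\big)+|t-2\rho+z|^2.$$

2. Put $y=t-z$. Taking $u=z$ and $u=z\mp1$ in (2) shows that $y^2$ and $y^2\pm2y$ lie in $\mathcal M_0$. This settles $v=y$.

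   Next we show by induction that $2^jy^2-[w_j\ne w_j(z)]\in\mathcal M_0$. For $j\le\nu$ this follows from (2) with $u=z$, the bound $|z_j|\ge1$, and a generator of the third kind. For a gate, add the statements for its two predecessors $i,i'<j$ to the generator of the fourth kind with $\alpha=w_i(z)$ and $\alpha'=w_{i'}(z)$, and use $2^i+2^{i'}\le2^j$. The claim follows, since $[w_j\ne w_j(z)]$ is itself a generator and equals $w_j-w_j(z)$ up to sign.

3. We have
$$\begin{aligned}y^4-y^2&=\tfrac12(1+y)^2(y^2-2y)+\tfrac12(1-y)^2(y^2+2y)+2y^2,\\ 4N^2-y^2&=2(N^2-t^2)+(t+z)^2+2(N^2-z^2).\qquad\square\end{aligned}$$

The gate-by-gate argument in part 2 is related to the use of circuits by Hrubeš [10] to bound the nonnegative rank of slightly perturbed distance matrices. We need to absorb perturbations at $r$ points at once, at a cost polynomial in $r$.

For $Z\subseteq\Omega$ with $|Z|=r$, let $\omega_Z:=\prod_{z\in Z}(t-z)$, and let $\ell_z$ $(z\in Z)$ be the Lagrange polynomials of degree $r-1$ for $Z$. The nodes are distinct integers in $(-N,N)$, so $\|\ell_z\|\le C$.

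**Lemma 4** *If $h\in\mathcal H$ and $h(z)=0$ for all $z\in Z$, then $h+C\|h\|\,\omega_Z^2\in\mathcal M$.*

*Proof* We may assume $\|h\|=1$. Let $a_z:=1-2\ell_z'(z)(t-z)$. By Hermite interpolation, $\sum_{z\in Z}a_z\ell_z^2=1$.

Fix $z\in Z$, and put $v_0=t-z$ and $v_j=w_j-w_j(z)$ for $j\ge1$. The univariate polynomial $\sum_jh_j(t)w_j(z)$ vanishes at $z$. Hence $a_zh=\sum_{j=0}^sf_jv_j$ with $f_j\in\mathbb R[t]$, $\deg f_j\le2r+1$ and $\|f_j\|\le C$. With $E=2^s(t-z)^2$, Lemma 3 gives

$$f_jv_j+\tfrac12(f_j^2+1)E=\tfrac14(f_j+1)^2(E+v_j)+\tfrac14(f_j-1)^2(E-v_j)\in\mathcal M_{2r+1}.$$

For suitable $C$, the polynomial $C-\frac12\sum_j(f_j^2+1)$ is nonnegative on $[-N,N]$. By the theorem of Lukács [16, Theorem 1.21.1], it equals $\sigma+\sigma'(N^2-t^2)$ with sums of squares $\sigma,\sigma'$ of degree at most $4r+2$. Therefore $a_zh+CE\in\mathcal M_{2r+2}$.

Now multiply by $\ell_z^2$ and sum over $z\in Z$. The result follows from $\ell_z^2(t-z)^2=\omega_Z^2/\omega_Z'(z)^2$ and $|\omega_Z'(z)|\ge1$. $\square$

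**Lemma 5** *Let $0<\tau\le1$, and let $\varphi\in\mathbb C[t]$ satisfy $\deg\varphi\le r$, $\|\varphi\|\le2$ and $|\varphi(z)|\ge\tau$ for all $z\in\Omega\setminus Z$. Then $|\varphi|^2-C^{-1}\tau^{2r+2}\omega_Z^2\in\mathcal M$.*

*Proof* Write $\varphi=a\prod_i(t-\rho_i)$. Let $\zeta_i\in\Omega$ be nearest to $\rho_i$, and put

$$\delta_i:=|\rho_i-\zeta_i|,\qquad\delta:=\tau/(2rN^r),\qquad I:=\{i\mid\delta_i<\delta\}.$$

On the complex disc of radius $N$ we have $|\varphi'|\le2rN^r$. So for $i\in I$ we get $|\varphi(\zeta_i)|<\tau$, and hence $\zeta_i\in Z$.

Take any $z\in\Omega\setminus Z$. Then $|z-\rho_i|\le3N$ for $i\in I$, and $|z-\rho_i|\le3N\delta_i/\delta$ for $i\notin I$. Since $|\varphi(z)|\ge\tau$,

$$\theta:=|a|\prod_{i\notin I}\delta_i\ \ge\ \tau\Big(\frac{\delta}{3N}\Big)^r.$$

Starting from $|\varphi|^2=|a|^2\prod_i|t-\rho_i|^2$, we make the following changes one at a time.

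- Replace $|t-\rho_i|^2$ by $\delta_i^2$ if $i\notin I$, and by $\frac14(t-\zeta_i)^2$ if $i\in I$.
- While a factor $(t-\zeta)^4$ is present, replace it by $(t-\zeta)^2$.
- For each $\zeta\in Z$ that does not yet occur, insert the factor $(t-\zeta)^2/(4N^2)$.

By Lemma 3, each change subtracts an element of $\mathcal M_1$ multiplied by a sum of squares of degree at most $2r-2$. We end with a multiple of $\omega_Z^2$ whose coefficient is at least $\theta^2(4N)^{-2r}$. $\square$

Let $k\le3$, and let $J$ be the all-ones matrix of order $k$. Let $\mathcal D$ be the convex cone generated by the symmetric matrices with entries in $\mathcal M$, together with the matrices $\mathbf v\mathbf v^\top$ for $\mathbf v\in\mathbb R[t]^k$ of degree less than $r$.

**Lemma 6** *The following holds with $\varepsilon=1/C$. Let $g\in\mathbb R[t]$ be nonnegative on $\mathbb R$ with $\deg g\le2r$, and let $Z$ consist of $r$ points of $\Omega$ at which $g$ is smallest. Let $M$ be a symmetric matrix of order $k$ with entries in $\mathcal H$ and $\|M-gJ\|\le\varepsilon\|g\|$.*

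1. *For $z\in\Omega\setminus Z$, the entries of $M(z)$ are nonnegative.*
2. *If $M(z)$ is copositive for all $z\in Z$, then $M\in\mathcal D$.*

*Proof* The case $g=0$ is trivial. Otherwise write $g=|\varphi|^2$ with $\deg\varphi\le r$, and scale so that $\|\varphi\|=1$. Then $\|g\|\le1$, so for $z\in\Omega$ the entries of $M(z)-g(z)J$ are at most $N^{2r}\varepsilon$ in absolute value.

For $z\notin Z$, interpolating $\varphi$ on $Z\cup\{z\}$ gives $1\le C|\varphi(z)|$. Hence $|\varphi|\ge2\tau$ on $\Omega\setminus Z$, where $\tau=1/C$ does not depend on $\varepsilon$. This proves part 1 once $N^{2r}\varepsilon\le4\tau^2$.

For $z\in Z$, let $\mu_z\ge0$ be the minimum of the form $M(z)$ on the standard simplex. Then $|\mu_z-g(z)|\le N^{2r}\varepsilon$. The matrix $R_z:=M(z)-\mu_zJ$ is copositive, and $\|R_z\|\le C\varepsilon$. Choose $c_z\in\mathbb C$ with

$$|\varphi(z)+c_z|^2=\mu_z,\qquad|c_z|=\big|\sqrt{\mu_z}-\sqrt{g(z)}\big|\le N^r\sqrt\varepsilon.$$

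Put $\tilde\varphi:=\varphi+\sum_{z\in Z}c_z\ell_z$, and define $H$ by

$$M=\sum_{z\in Z}\ell_z^2R_z+\big(|\tilde\varphi|^2J+H\big).\tag{3}$$

The entries of $H$ lie in $\mathcal H$, vanish on $Z$, and have norm at most $C\sqrt\varepsilon$.

For a small enough $\varepsilon$ of the form $1/C$, we have $\|\tilde\varphi\|\le2$ and $|\tilde\varphi|\ge\tau$ on $\Omega\setminus Z$. Lemmas 5 and 4 then give

$$|\tilde\varphi|^2-\omega_Z^2/C_1\in\mathcal M,\qquad H_{ij}+C_2\sqrt\varepsilon\,\omega_Z^2\in\mathcal M,$$

with $C_1,C_2$ independent of $\varepsilon$. If also $\sqrt\varepsilon\le1/(C_1C_2)$, then the bracket in (3) has all its entries in $\mathcal M$.

Finally, a copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative one [7]. Hence each $\ell_z^2R_z$ lies in $\mathcal D$. $\square$

We now turn these certificates into a lift. For $G\in\mathcal S^{r+1}$ put $g_G(t):=G[\boldsymbol\gamma(t)]$. We consider sets $\mathcal L_0\subseteq\mathbb R^{r+1}$ and numbers $\kappa\ge1$ with the following property.

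**Assumption M** The set $\mathcal L_0$ contains $\boldsymbol\gamma(\mathbb R)$, and $\|G\|\le\kappa\|g_G\|$ for every $G$ that is nonnegative on $\mathcal L_0$.

Declare some wires to be outputs, and suppose that the product of any two outputs is also computed by a wire. Let $V$ be an $(r+1)\times k$ matrix whose entries are combinations of $1$ and the outputs, with coefficients in $\mathbb R[t]$ of degree at most $r$. Let $\mathcal T_z$ be the convex hull of the columns of $V(z)$, and put $\mathcal T:=\bigcup_{z\in\Omega}\mathcal T_z$.

**Theorem 7** *Let Assumption M hold, and let $\|V-\boldsymbol\gamma(t)\mathbf 1^\top\|\le1/(C\kappa)$.*

1. *If $G$ is nonnegative on $\mathcal L_0$, and $Z$ consists of $r$ points of $\Omega$ at which $g_G$ is smallest, then $G$ is nonnegative on $\mathcal T_z$ for all $z\notin Z$.*
2. *We have $\mathcal C^*_{\mathcal L_0\cup\mathcal T}=\mathcal C^*_{\mathcal L_0}+\mathcal R$ for a cone $\mathcal R$ with a lift of size $O(rs)$. If $V$ has rational coefficients, then this lift is rational and computable in polynomial time from $V$ and the circuit.*

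*Proof* Obtain $M_G$ from $V^\top GV$ by replacing each product of two outputs by the wire computing it. The map $G\mapsto M_G$ is linear, the entries of $M_G$ lie in $\mathcal H$, and $M_G(z)=V(z)^\top GV(z)$ for $z\in\Omega$.

If $G$ is nonnegative on $\mathcal L_0$, then $g_G\ge0$ on $\mathbb R$ and, for a suitable $C$ in the hypothesis,

$$\|M_G-g_GJ\|\le C_1\|G\|\,\|V-\boldsymbol\gamma(t)\mathbf 1^\top\|\le\varepsilon\|g_G\|.$$

So Lemma 6 applies to $M_G$, and part 1 follows.

For part 2, consider the symmetric matrices of order $k$ whose entries have degree at most $6r+4$ in $t$ and are affine in the other indeterminates. This space has dimension $O(rs)$ and contains $\mathcal D$. A linear functional $\Lambda$ on it is nonnegative on $\mathcal D$ exactly when the following quadratic forms are positive semidefinite:

- the form $\mathbf v\mapsto\Lambda(\mathbf v\mathbf v^\top)$, of order $kr$;
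- for each $\xi\in\mathcal G$ and each symmetric unit matrix $E_{ij}$, the form $f\mapsto\Lambda(f^2\xi E_{ij})$ on polynomials $f\in\mathbb R[t]$ of degree at most $3r+1$.

Together these conditions are an explicit rational linear matrix inequality of size $O(rs)$. Define $Y_\Lambda\in\mathcal S^{r+1}$ by $\langle G,Y_\Lambda\rangle=\Lambda(M_G)$ for all $G$, and let $\mathcal R:=\{Y_\Lambda\mid\Lambda\ge0\text{ on }\mathcal D\}$.

For $z\in\Omega$ and $\boldsymbol\lambda\in\mathbb R^k_+$, the functional $M\mapsto\boldsymbol\lambda^\top M(z)\boldsymbol\lambda$ is nonnegative on $\mathcal D$. It yields $Y_\Lambda=\mathbf y\mathbf y^\top$ with $\mathbf y=V(z)\boldsymbol\lambda$. As $\operatorname{cone}\mathcal T$ is closed, we get $\mathcal C^*_{\mathcal T}\subseteq\mathcal R$.

Conversely, let $G$ be nonnegative on $\mathcal L_0\cup\mathcal T$. Then every $M_G(z)$ is copositive, so $M_G\in\mathcal D$ by Lemma 6. Thus $\langle G,Y\rangle\ge0$ for all $Y\in\mathcal R$. This shows $\mathcal R\subseteq\mathcal C^*_{\mathcal L_0\cup\mathcal T}$, and the two inclusions give the claim. $\square$

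## 3 Main theorem

From now on $r$ is even, and the coordinates of $\mathbb R^{r+1}$ are $y_0,\dots,y_r$. We put

$$e(\mathbf y):=y_0+y_r,\qquad W[\mathbf y]:=y_0y_2-y_1^2,\qquad\mathbf p:=(0,1,0,\dots,0)^\top,$$

and $\Gamma:=\boldsymbol\gamma(\mathbb R)\cup\{(0,\dots,0,1)^\top\}$. On $\Gamma$ we have $e>0$ and $W=0$, whereas $e(\mathbf p)=0$ and $W[\mathbf p]=-1$. The set $\operatorname{cone}\Gamma$ is closed. Since nonnegative univariate polynomials are sums of squares, $\mathcal C^*_\Gamma$ is the cone of positive semidefinite Hankel matrices of order $r+1$.

The first lemma makes $\mathbf p$ an asymptotic direction.

**Lemma 8** *Let $\mathcal L\subseteq\mathbb R^{r+1}$ be nonempty, with $\operatorname{cone}\mathcal L$ closed and $e>0$ on $\mathcal L$. Then there is a problem of the form (1), with $n=r+1$, such that $\operatorname{Feas}^+(\mathrm{QP})$ is linearly isomorphic to a compact base of $\mathcal C^*_{\mathcal L}$ and*

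$$\operatorname{xc}(\mathcal C^*_{\{1\}\times\mathcal K})\le\operatorname{xc}(\mathcal C^*_{\mathcal L\cup\{\mathbf p\}})+3.$$

*Proof* Choose linear coordinates of which $e$ is the first. Then $\operatorname{cone}\mathcal L=\operatorname{cone}(\{1\}\times\mathcal F)$ for a compact set $\mathcal F$, and $\mathbf p=(0,\mathbf d)$. Define $\mathcal K$ by (1). The claim on $\operatorname{Feas}^+(\mathrm{QP})$ is immediate.

The half-line contributes to $\mathcal C^*_{\{1\}\times\mathcal K}$ a linear image of $\{Y\in\mathcal S^2_+\mid Y_{12}\ge0\}$, and this image contains $\mathbf p\mathbf p^\top\oplus0$. Hence $\mathcal C^*_{\{1\}\times\mathcal K}$ is the sum of this image and $\mathcal C^*_{\mathcal L\cup\{\mathbf p\}}\oplus0$. $\square$

The second lemma secures Assumption M with $\mathbf p$ as the only point at which $W$ is negative.

**Lemma 9** *There is a set $\mathcal P$ of $O(r^2)$ points, on which $W>0$ and $e>0$, such that $\Gamma\cup\mathcal P\cup\{\mathbf p\}$ satisfies Assumption M for some $\kappa$.*

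*Proof* The matrix $Y_1:=\sum_{j=0}^r\boldsymbol\gamma(j)\boldsymbol\gamma(j)^\top$ is positive definite. Choose $\theta>0$ such that $Y_0:=Y_1-\theta\mathbf p\mathbf p^\top$ is also positive definite, and note that $\langle W,Y_0\rangle=\theta$.

Let $U:=\{\mathbf y\mid W[\mathbf y]>0,\ e(\mathbf y)>0\}$. The set $U\cup(-U)$ is dense in $\{W\ge0\}$. By the S-lemma [15], any $G$ that is nonnegative on $U$ can therefore be written as $\lambda W+S$ with $\lambda\ge0$ and $S\succeq0$. If $G\ne0$, this gives $\langle G,Y_0\rangle>0$. Hence $Y_0$ is an interior point of the convex cone generated by $\{\mathbf y\mathbf y^\top\mid\mathbf y\in U\}$.

Select a basis of $\mathcal S^{r+1}$ among these generators, subtract a small multiple of its sum from $Y_0$, and apply Carathéodory's theorem to the remainder. We obtain $Y_0=\sum_{\mathbf y\in\mathcal P}c_{\mathbf y}\mathbf y\mathbf y^\top$, where all $c_{\mathbf y}>0$, the set $\mathcal P\subseteq U$ has at most $2\dim\mathcal S^{r+1}$ points, and the matrices $\mathbf y\mathbf y^\top$ span $\mathcal S^{r+1}$.

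If $G$ is nonnegative on $\mathcal P\cup\{\mathbf p\}$, then

$$\sum_{\mathbf y\in\mathcal P}c_{\mathbf y}\,|G[\mathbf y]|=\langle G,Y_0\rangle\le\langle G,Y_1\rangle=\sum_{j=0}^rg_G(j).$$

The left-hand side is a norm on $\mathcal S^{r+1}$, and the right-hand side is at most a fixed multiple of $\|g_G\|$. $\square$

We can now hide the output polytope of any circuit behind one ray.

**Theorem 10** *Let $n\ge5$ be odd, and let $\chi:\{0,1\}^\nu\to\{0,1\}^{n-3}$ be computed by a circuit with $s$ wires. Put $P_\chi:=\operatorname{conv}(\{\mathbf 0\}\cup\chi(\{0,1\}^\nu))$. Then there is a problem of the form (1) in $\mathbb R^n$ with*

$$\operatorname{xc}(\mathcal C^*_{\{1\}\times\mathcal K})=O(ns+n^3)\qquad\text{and}\qquad\operatorname{xc}(\operatorname{Feas}^+(\mathrm{QP}))\ge\operatorname{xc}(P_\chi)-1.$$

*Proof* Let $r=n-1$. Add unused inputs until $2^\nu>r$, and add wires for the pairwise products of the outputs $\chi_1,\dots,\chi_{r-2}$. The circuit now has $O(s+r^2)$ wires. Take $k=1$, and let $V$ be the column with entries

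$$y_0=1,\qquad y_1=t,\qquad y_2=t^2,\qquad y_{j+2}=t\,y_{j+1}+\eta\chi_j\quad(j=1,\dots,r-2).$$

For small $\eta>0$ we have $e>0$ on the finite set $\mathcal T$, and Theorem 7 applies with $\mathcal L_0=\Gamma\cup\mathcal P\cup\{\mathbf p\}$. With $\mathcal L:=\Gamma\cup\mathcal P\cup\mathcal T$ we get

$$\operatorname{xc}(\mathcal C^*_{\mathcal L\cup\{\mathbf p\}})\le(r+1)+|\mathcal P|+1+O(r(s+r^2)).$$

Lemma 8 now provides the problem and the upper bound.

For the lower bound, observe that $W$ vanishes on $\Gamma\cup\mathcal T$ and is positive on $\mathcal P$. So the section of $\mathcal C^*_{\mathcal L}$ by $\langle W,Y\rangle=0$ equals $\mathcal C^*_{\Gamma\cup\mathcal T}$. Consider the linear map

$$Y\mapsto\Big(Y_{00},\ \big(\eta^{-1}(Y_{0,j+2}-Y_{1,j+1})\big)_{j=1}^{r-2}\Big).$$

It sends $\boldsymbol\gamma(t)\boldsymbol\gamma(t)^\top$ to $(1,\mathbf 0)$, and the remaining generator of $\mathcal C^*_\Gamma$ to zero. It sends $V(z)V(z)^\top$ to $(1,\chi_1(z),\dots,\chi_{r-2}(z))$. Hence $P_\chi$ is a linear image of

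$$\{Y\in\mathcal C^*_{\mathcal L}\mid\langle W,Y\rangle=0,\ Y_{00}=1\}.$$

Therefore $\operatorname{xc}(P_\chi)\le\operatorname{xc}(\mathcal C^*_{\mathcal L})\le\operatorname{xc}(\operatorname{Feas}^+(\mathrm{QP}))+1$. $\square$

We call a conic program an *exact formulation* if it has the following three properties. Its constraints do not depend on $(Q,\mathbf c)$. Its objective is $\langle Q,X\rangle+2\mathbf c^\top\mathbf x$, where $(\mathbf x,X)$ is a fixed affine function of its variables. Its optimal value is $\operatorname{Val}(\mathrm{QP})$ for all $(Q,\mathbf c)$.

**Corollary 11** *For every odd $n\ge5$ there is a problem of the form (1) in $\mathbb R^n$ with $\operatorname{xc}(\mathcal C^*_{\{1\}\times\mathcal K})=O(n^3)$ and the following property. Every exact formulation over a product of $a$ copies of $\mathcal C^*_{\{1\}\times\mathcal K}$ and positive semidefinite cones of total order $q$ satisfies*

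$$a+q\ge2^{\Omega(n^{1/13})}.$$

*Proof* Let $\nu$ be maximal with $\nu(\nu+1)/2\le n-3$. Let $\chi$ list the products $w_iw_j$ $(i\le j)$ of its inputs, padded with zeros. Then $s=O(n)$, and $P_\chi$ is the correlation polytope. Lee, Raghavendra and Steurer [13, Theorem 1.1] proved that its lifts have size $2^{\Omega(\nu^{2/13})}$.

Apply Theorem 10. The image of the feasible set of an exact formulation has the same support function as $\operatorname{Feas}^+(\mathrm{QP})$, and so has this compact set as its closure. Hence $\operatorname{xc}(\operatorname{Feas}^+(\mathrm{QP}))\le O(an^3)+q+2$, and the claim follows. $\square$

Stronger lower bounds for explicit polytopes transfer in the same way. The recent preprint [14] gives the bound $2^{\Omega(v)}$ for lifts of the perfect matching polytope on $v$ vertices. Let $\chi$ return its input if this is a perfect matching, and $\mathbf 0$ otherwise. The matching polytope is a face of $P_\chi$, so with that result the bound in Corollary 11 becomes $2^{\Omega(\sqrt n)}$.

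## 4 Dealing with two convex sets in dimension three

Corollary 11 uses a growing dimension and a disconnected feasible set, and it does not cover repairs that depend on the objective. In this section we remove these restrictions, at the price of a conclusion in terms of computational complexity. As in [8, Example 2], the set $\mathcal K$ is a union of two convex sets in $\mathbb R^3$.

**Theorem 12** *To each Boolean circuit with one output we can assign a compact convex set $\mathcal F\subseteq\mathbb R^2$ such that the following holds for $\mathcal K=(\mathcal F\times\{0\})\cup\{(\lambda,0,1)\mid\lambda\ge0\}$ and $\mathcal B=\emptyset$.*

1. *A rational lift of $\mathcal C^*_{\{1\}\times\mathcal K}$, of size linear in the number of wires, is computable in polynomial time.*
2. *Without linear equations, one can decide in polynomial time whether $\operatorname{Val}(\mathrm{QP})\ge\vartheta$, given the circuit and rational $Q,\mathbf c,\vartheta$.*
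3. *With the equation $x_3=0$ the same question is coNP-complete. It remains so for the objective $-x_1^2-x_2^2$ and $\vartheta=-1$.*

*Proof* We may assume $\nu\ge2$. Take $r=2$ and $k=3$, and put

$$D:=\{\mathbf y\in\mathbb R^3\mid W[\mathbf y]\ge0,\ e(\mathbf y)>0\},\qquad\mathcal L_0:=D\cup\{\mathbf p\}.$$

Let $G$ be nonnegative on $\mathcal L_0$. From $\boldsymbol\gamma(\pm1)=(1,0,1)^\top\pm\mathbf p$ we get

$$0\le G_{11}\le G[\mathbf p]+G[(1,0,1)^\top]=\tfrac12\big(g_G(1)+g_G(-1)\big)\le\|g_G\|.$$

Since $g_G=G_{00}+2G_{01}t+(2G_{02}+G_{11})t^2+2G_{12}t^3+G_{22}t^4$, it follows that $\|G\|\le\|g_G\|+2G_{11}\le3\|g_G\|$. So Assumption M holds with $\kappa=3$.

Let $w$ be the output wire, and let the three columns of $V$ be

$$\boldsymbol\gamma(t)+w\,(0,\ \pm\eta,\ \eta^2\pm2\eta t)^\top\qquad\text{and}\qquad\boldsymbol\gamma(t)-w\,(0,\ 0,\ \eta^2)^\top.$$

Theorem 7 applies with $\eta=2^{-s^c}$ for an absolute integer constant $c$.

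If $w(z)=0$, then $\mathcal T_z=\{\boldsymbol\gamma(z)\}$. If $w(z)=1$, then $\mathcal T_z$ is the triangle in the plane $y_0=1$ with vertices $\boldsymbol\gamma(z\pm\eta)$ and $(1,z,z^2-\eta^2)^\top$. The last vertex is where the tangents to the parabola at the first two meet.

In this plane, $D\cup\mathcal T$ is therefore the epigraph of a convex function. The function equals $y_1^2$, except on some disjoint intervals $[z-\eta,z+\eta]$, on which it is the maximum of the two end tangents. Hence $\operatorname{cone}(D\cup\mathcal T)$ is closed and convex, and $e>0$ on $D\cup\mathcal T$.

We apply Lemma 8 to $\mathcal L=D\cup\mathcal T$, with the coordinates $(y_0+y_2,\ 2y_1,\ y_2-y_0)$. This gives a set $\mathcal K$ of the stated form, and

$$1-x_1^2-x_2^2=4W[\mathbf y]/e(\mathbf y)^2.$$

So $\mathcal F$ contains the unit disc, and equals it exactly when the circuit is unsatisfiable. We now verify the three claims.

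1. The S-lemma gives $\mathcal C^*_D=\{Y\succeq0\mid\langle W,Y\rangle\ge0\}$. The claim follows from Theorem 7 and the proof of Lemma 8.

2. First test whether the objective is at least $\vartheta$ on the half-line and on the unit disc. These are polynomial-time tests, since the degree and the number of variables are fixed. Suppose that both succeed, and let $G$ be the form that represents the objective minus $\vartheta$ on the plane $x_3=0$. The first test gives $G[\mathbf p]\ge0$, so $G$ is nonnegative on $\mathcal L_0$.

   By Theorem 7, it remains to test $\mathcal T_z$ for two points $z\in\Omega$ at which $g_G$ is smallest. As $g_G$ is monotone between consecutive real roots of $g_G'$, such points are found by locating these roots to within one unit. For each of the two points we evaluate the circuit and test one matrix of order three for copositivity.

3. If $\operatorname{Val}(\mathrm{QP})<\vartheta$, then the test fails on the disc or on some $\mathcal T_z$, and $z$ is a short certificate. So the problem is in coNP. For the stated objective, $\operatorname{Val}(\mathrm{QP})\ge-1$ holds exactly when the circuit is unsatisfiable. $\square$

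Part 2 says that membership in the set-semidefinite cone of $\{1\}\times\mathcal K$ is decidable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can therefore decide the threshold question for (1), even when it is given both a lift of $\mathcal C^*_{\{1\}\times\mathcal K}$ and an exact membership test for its dual.

## 5 Cases that can be repaired

Finally we mark the limits of these examples. The dimension in Theorem 12 is the smallest in which the size of a lift can grow by more than one when $\mathcal B=\emptyset$. A single ray that violates Assumption 2 is cheap to remove. For a compact feasible set, a single ray is also cheap if moderate accuracy suffices; this uses the familiar idea of subdividing along a concave direction [17].

**Theorem 13** *Let Assumption 1 hold, and let (QP) be feasible.*

1. *If $n\le2$ and $\mathcal B=\emptyset$, then $\operatorname{xc}(\operatorname{cl}\operatorname{Feas}^+(\mathrm{QP}))\le\operatorname{xc}(\mathcal C^*_{\{1\}\times\mathcal K})+1$.*
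2. *Suppose that $L_\infty=\mathbb R_+\mathbf d$ with $d_j\ne0$ for some $j\in\mathcal B$. Then $\operatorname{Feas}^+(\mathrm{QP})$ is the convex hull of the two sets $\operatorname{Feas}^+(\mathrm{QP}_C)$ obtained by appending $x_j=0$ or $x_j=1$ to the equations of (QP).*
3. *Suppose that Assumption 2 holds, that $L_\infty=\mathbb R_+\mathbf d$ with $\mathbf d^\top\mathbf d=1$ and $\alpha:=-\mathbf d^\top Q\mathbf d>0$, and that $\mathbf d^\top\mathbf x$ lies in a given interval of length $\delta$ on $\operatorname{Feas}(\mathrm{QP})$. Then $T$ problems of the type (QP$_C$) determine $\operatorname{Val}(\mathrm{QP})$ to within $\alpha\delta^2/(4T^2)$.*

*Proof*

1. If $A=0$, then $\operatorname{cl}\operatorname{Feas}^+(\mathrm{QP})$ is the section $Y_{00}=1$ of $\mathcal C^*_{\{1\}\times\mathcal K}$. Otherwise the solutions of $A\mathbf x=\mathbf b$ lie on a line, on which we choose a coordinate $u$. We may then identify $\operatorname{Feas}^+(\mathrm{QP})$ with the convex hull of a set of points $(u,u^2)$. By Lemma 1, the conic problem adds at most the upward vertical ray.

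   If the feasible set is unbounded, this ray already belongs to the recession cone of $\operatorname{cl}\operatorname{Feas}^+(\mathrm{QP})$. If it is bounded, with extreme values $u'$ and $u''$, then the linearization of $(u-u')(u''-u)\ge0$ removes exactly the added points.

2. Both new problems satisfy Assumption 1 and have $L_\infty=\{\mathbf 0\}$, so Lemma 1 applies to each.

3. Divide the interval into $T$ equal parts with midpoints $\tau_1,\dots,\tau_T$, and add $\alpha(\mathbf d^\top\mathbf x-\tau_i)^2$ to the objective. The new quadratic part vanishes at $\mathbf d$, so by Lemma 1 the conic problem gives the exact optimal value for each $i$. At every feasible point, the smallest of the $T$ added terms lies in $[0,\alpha\delta^2/(4T^2)]$. The least of the $T$ optimal values is thus the required estimate. $\square$

## 6 Conclusion

The assumptions introduced in [8] cannot in general be traded for a cleverer formulation. Adding one half-line to a compact set can leave $\mathcal C^*_{\{1\}\times\mathcal K}$ with a lift of cubic size while all exact semidefinite formulations of a hyperplane section have superpolynomial size. In dimension three, with a convex compact part, it can separate a polynomial-time problem from a coNP-complete one. Both results concern exact optimal values, and Theorem 13 shows that they do not extend to moderate accuracy.

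Example 2 shows that a hyperplane of asymptotic directions can destroy the existence of a lift altogether. We do not know whether a single ray can do so.
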